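# Minimax Rates, up to Logarithms, for the Response Density in Location–Scale Regression with Additional Covariate Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax mean integrated square error for the density of $Y=m(X)+\sigma(X)\varepsilon$. The functions $m$ and $\sigma$ are unknown and $\beta$-Hölder in $d$ variables, $\sigma$ is bounded below, the covariate law is regular, and $m(X)$ has a bounded density. The error is independent of $X$ and sub-Gaussian, and its unknown density has a square-integrable derivative. The density of $Y$ has Sobolev smoothness $s>3/2$. Suppose that covariates are observed on $L=N+M$ units and that responses may be measured on any $N$ of them. The rate is
$$N^{-1}+\min\Big\{\big(NL^{2\beta/(2\beta+d)}\big)^{-s/(s+1)},\;N^{-2s/(2s+1)}\Big\}.$$
The lower bound covers all sequential choices of units. If the $N$ complete cases are fixed in advance, the same formula holds with $L=N$, for every $M$. In that case, up to logarithms, the parametric rate is attainable exactly when $d\le 2(s-1)\beta$, and the ordinary kernel estimator is optimal exactly when $d\ge4s\beta$. Our estimator uses the parameters of the class, and we do not claim that it can be computed efficiently.

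## 1. Introduction

Given $N$ observations of a variable $Y$ whose density $f_Y$ has $s$ square-integrable derivatives, the kernel estimator of Rosenblatt [1] and Parzen [2] attains a mean integrated square error (MISE) of order $N^{-2s/(2s+1)}$. Covariates can improve this rate. If $Y=m(X)+\varepsilon$ with $\varepsilon$ independent of $X$, one can convolve the distribution of the fitted values with that of the residuals. The resulting convolution estimator, which goes back to Frees [3], can have square error of order $N^{-1}$.

Müller [4] proved such a result for parametric regression with missing responses. Støve and Tjøstheim [5] and Escanciano and Jacho-Chávez [6] treated nonparametric regression. Schick and Wefelmeyer [7] constructed an efficient estimator for a monotone regression function of one variable. Heteroscedastic errors were considered in [5] and, in semiparametric models, by Li and Tu [8]. These works give sufficient conditions for the parametric rate, and the estimator of [5] loses that rate as the dimension grows.

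Fitzpatrick, Loughman and Flitcroft [9] asked how much is gained from $M$ additional observations of the covariates. Their motivating response, the axial length of the eye, is expensive to measure, while its covariates are plentiful. They analyzed a convolution estimator in homoscedastic linear regression; see also Devroye, Felber and Kohler [10] for noiseless regression. They left heteroscedasticity open, and expected fast rates to require a model for the scale that is itself free of the curse of dimensionality.

We study these questions in the nonparametric location–scale model
$$Y=m(X)+\sigma(X)\varepsilon. \tag{1}$$
We know of no earlier determination of the minimax rate for $f_Y$ in this model. Our contributions are as follows. They hold under the assumptions of Section 2.2, for $s>3/2$, and up to logarithmic factors.

1. When the complete cases are fixed in advance, the minimax MISE is, for every $M$,
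$$\begin{cases}N^{-1}, & d\le 2(s-1)\beta,\\[2pt] N^{-\frac{s}{s+1}\cdot\frac{4\beta+d}{2\beta+d}}, & 2(s-1)\beta\le d\le 4s\beta,\\[2pt] N^{-\frac{2s}{2s+1}}, & d\ge 4s\beta .\end{cases}$$
A fully nonparametric scale is therefore harmless below a critical dimension. Above a second critical dimension, the regression structure gives no improvement in rate.

2. When one may choose which $N$ of the $L=N+M$ responses to measure, the additional covariates change the exponent. In every dimension, $L\ge N^{(2\beta+d)/(2s\beta)}$ restores the parametric rate, and no smaller power of $N$ does. A choice based on the covariates alone is as good as any sequential choice.

3. The variance at frequencies up to $T$ is at most $(1+T\Delta)^2/N$ when $m$ and $\sigma$ are known to accuracy $\Delta$. The lower bound shows that the square cannot be removed, although it can be for a constant scale (Remark 4.2).

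In model (1) the density of $Y$ is a convolution over the affine group, so its Fourier transform does not factorize. We show instead that the residual distributions form a matrix whose blocks, in a suitable Fourier–Mellin system, have nearly low rank. We fit this matrix by minimum distance.

Several ingredients have precedents. Gaussian matrix estimates and covering arguments are familiar in low-rank recovery, for example in Liu [11]. Our design combines many coarse measurements with a few accurate ones, as multilevel Monte Carlo does [12]. Choosing labels in order to estimate a population quantity is the subject of active inference [13], where the gain is in the asymptotic variance. The lower bound uses priors on the regression function, as in Lepski, Nemirovski and Spokoiny [14], and a construction of Whitney [15].

Section 2 describes the designs and assumptions. Section 3 states the main theorem and proves the variance bound. Section 4 chooses the design and bandwidth, and Section 5 proves the lower bound. Section 6 contains concluding remarks. Technical lemmas are proved in Appendices A and B.

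## 2. Location–scale model and sampling designs

Let $(X_i,Y_i)$, $i=1,\dots,L$, be independent copies of $(X,Y)$, where $L=N+M$. All the $X_i$ are observed. A *design* reveals at most $N$ of the $Y_i$. It may be randomized, and each choice may depend on all the covariates and on the responses already revealed. Define
$$\mathcal R(N,L)=\inf_{\text{design},\,\hat f_Y}\ \sup\ E\int(\hat f_Y-f_Y)^2 ,$$
where the supremum is over the models satisfying assumptions (A)–(E) below. Let $\mathcal R_0(N,L)$ be the same quantity when the law of $X$ is also revealed.

In the sampling scheme of [9], the complete cases are the first $N$ units. For every $M$, its minimax risk lies between $\mathcal R_0(N,N)$ and $\mathcal R(N,N)$.

### 2.1. Notation

Constants $c,C>0$ depend only on $(s,\beta,d,B)$, and $N$ is sufficiently large. Put
$$\ell=\lceil\log^2N\rceil,\qquad \delta=L^{-\beta/(2\beta+d)},\qquad r(N,L)=\frac1N+\min\Big\{\Big(\frac{\delta^2}{N}\Big)^{\frac s{s+1}},N^{-\frac{2s}{2s+1}}\Big\}.$$
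We write $x\lessapprox y$ for $x\le C\ell^Cy$. A quantity is *negligible* if its modulus is at most $N^Ce^{-c\ell}$. An event has *overwhelming probability* if its complement has negligible probability. This property survives intersections of polynomially many events.

Characteristic functions are denoted by $\phi$, and the standard normal density by $\varphi$. For matrices, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ are the operator and Hilbert–Schmidt norms, and $\langle\cdot,\cdot\rangle$ is the Hilbert–Schmidt inner product.

### 2.2. Assumptions

**(A)** $X\in[0,1]^d$ has a density bounded by $B$, and $P(|X-x|_\infty\le\rho)\ge\rho^d/B$ for every $x$ in its support and every $\rho\le1$.

**(B)** $m$ and $\sigma$ have $\beta$-Hölder norms at most $B$, and $\sigma\ge1/B$.

**(C)** $m(X)$ has a density bounded by $B$.

**(D)** $\varepsilon$ is independent of $X$, $E\varepsilon=0$, $E\varepsilon^2=1$ and $Ee^{\varepsilon^2/B}\le2$. Its density is absolutely continuous, with $\|f_\varepsilon'\|_2\le B$.

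**(E)** $\int(1+t^2)^s|\phi_Y(t)|^2dt\le B$.

The Hölder norm includes the supremum norms of the derivatives of order less than $\beta$. Assumption (A) is a version of the strong density assumption of [16]. Assumption (C) also appears in [6, 7]. Some such condition is needed, since constant $m$ and $\sigma$ make the covariates irrelevant. Assumption (D) implies $\|f_\varepsilon\|_\infty\le C$.

## 3. Theoretical Analysis

**Theorem 3.1.** *Let $s>3/2$, $\beta>0$ and $d\ge1$, and let $B$ be sufficiently large in terms of $(s,\beta,d)$. Under assumptions (A)–(E), uniformly in $L\ge N$,*
$$r(N,L)\lessapprox\mathcal R_0(N,L)\le\mathcal R(N,L)\lessapprox r(N,L).$$

The upper bound rests on a result for fixed covariates and fixed preliminary estimates. Let $1\le T\le N^{1/3}$ and $1/T\le\Delta\le1$. Suppose that $Y_i=m_i+\sigma_i\varepsilon_i$ is observed for at most $N$ indices $i$, with i.i.d. errors satisfying (D). The numbers $m_i,\sigma_i$ are unknown. We are given numbers $U_i,V_i$ such that
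$$\begin{gathered}m_i,U_i\in[-B,B],\qquad \sigma_i,V_i\in[1/B,B],\qquad |U_i-m_i|\le\Delta,\qquad|V_i-\sigma_i|\le\Delta,\\ \text{every interval of length $\Delta$ contains at most $4N\Delta$ of the $U_i$.}\end{gathered}\tag{2}$$

**Theorem 3.2.** *In this setting there is an estimator $\hat F$ of $F(t)=\sum_iEe^{\mathrm itY_i}$ such that*
$$E\int_{-T}^T|\hat F-F|^2\lessapprox N(T\Delta)^2 .$$

The empirical sum $\sum_ie^{\mathrm itY_i}$ has variance at most $N$. It suffices if $T\Delta^2>1$, and it always suffices on $|t|\le2B$. By conjugate symmetry, we may therefore assume that $T\Delta^2\le1$ and work on $[2B,T]$.

The standardized residuals are
$$R_i=\frac{Y_i-U_i}{V_i}=D_i+e^{S_i}\varepsilon_i,\qquad |D_i|,|S_i|\le B\Delta,$$
and $F(t)=\sum_ie^{\mathrm itU_i}\phi_{R_i}(tV_i)$. We expand each $\phi_{R_i}(\omega)$ in local Fourier series in $\log\omega$.

Set $\omega_0=1$ and $\omega_{p+1}=\omega_p+\min(\omega_p,1/\Delta)$. The *windows* are the intervals $I=[\log\omega_{p-1},\log\omega_{p+1}]$, for $p$ from $1$ to the first index with $\omega_p\ge BT$. Write $\omega_I=\omega_p$. Then
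$$|I|\asymp\min\{1,(\omega_I\Delta)^{-1}\},\qquad c\le\omega_I|I|\le C/\Delta,\qquad |I|\ge c\Delta. \tag{3}$$
Choose functions $0\le\chi_I\le1$, supported in $I$ and summing to one on $[\log2,\log BT]$, with
$$\|\chi_I^{(j)}\|_\infty\le(C\ell/|I|)^j,\qquad j\le\ell .$$
Differences of unit steps, each smoothed by convolution with $\ell+1$ narrow uniform densities, have these properties.

For $\kappa=(I,k)$ with $k\in\mathbb Z$, put $\nu_\kappa=2\pi k/|I|$ and
$$\psi_\kappa(\omega)=(|I|\omega)^{-1/2}\omega^{\mathrm i\nu_\kappa}\mathbf 1\{\log\omega\in I\}.$$
For each $I$ these functions form an orthonormal basis of $L_2(e^I)$. Define
$$\xi_{i\kappa}=\int\chi_I(\log\omega)e^{\mathrm i\omega R_i}\overline{\psi_\kappa(\omega)}\,d\omega,\qquad \Phi_{i\kappa}=E\xi_{i\kappa},\qquad h_{i\kappa}(t)=e^{\mathrm itU_i}\psi_\kappa(tV_i).$$
For $g\in L_2[2B,T]$, let $\Lambda_g$ have entries $\langle g,h_{i\kappa}\rangle$. Since $F=\sum_{i,\kappa}\Phi_{i\kappa}h_{i\kappa}$ on $[2B,T]$,
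$$\langle F,g\rangle=\langle\Phi,\Lambda_g\rangle. \tag{4}$$
Almost every point lies in at most two windows. Hence the rows of $\Lambda_g$, $\Phi$ and $\xi$ have Euclidean norms at most $C\|g\|_2$, $C$ and $C\sqrt T$, respectively.

We retain only the columns with $|\nu_\kappa|\le\ell^2\omega_I$. There are at most $CT\ell^2$ of them. Within each window, we group them into *boxes* on which $\nu_\kappa$ varies by at most $1/\Delta$. There are $O(\log N+T\Delta)$ windows and $O(\ell^2T\Delta)$ boxes per window, so the set $\mathcal B$ of boxes satisfies
$$|\mathcal B|\lessapprox(T\Delta)^2 .$$
We write $A^b$ for the submatrix of $A$ with columns in the box $b$.

**Lemma 3.3.** *The discarded part of $\Phi$ has negligible Hilbert–Schmidt norm. The retained part is at negligible Hilbert–Schmidt distance from a matrix $\Phi_0$ with $\operatorname{rank}\Phi_0^b\le q:=C\ell^2$ for every $b$.*

The proof is in Appendix A. From now on, all matrices have only the retained columns.

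Divide $[2B,T]$ into at most $T$ intervals of length at most one. Let $\mathcal H$ be the space of complex functions that are polynomials of degree less than $\ell$ on each interval. Its dimension is at most $T\ell$. Since $|F^{(\ell)}|\le N(C\ell)^{\ell/2}$, Taylor's theorem shows that $F$ is at negligible distance from $\mathcal H$. On $\mathcal H$ define the seminorm
$$[g]=\Big(\sum_b\|\Lambda_g^b\|_{\rm op}^2\Big)^{1/2}\le\|\Lambda_g\|_{\rm HS}\le C_0\sqrt N\,\|g\|_2 .$$

**Lemma 3.4.** *For $u\ge1/2$, the unit ball of $\mathcal H$ contains a $u$-net for $[\,\cdot\,]$ whose log-cardinality is $\lessapprox\min\{N|\mathcal B|/u^2,\,T\}$.*

*Proof.* The second bound is the usual volume estimate. For the first we use two published inequalities.

- For a seminorm on a Euclidean space, the unit ball contains a $u$-net of log-cardinality at most $C(E[\mathsf g])^2/u^2$, where $\mathsf g$ is standard Gaussian. This is the dual Sudakov inequality [17].
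- For $d_1\times d_2$ matrices $A_a$ and independent standard normal $\mathsf g_a$, we have $P(\|\sum\mathsf g_aA_a\|_{\rm op}\ge x)\le(d_1+d_2)e^{-x^2/(2v)}$, where $v=\max\{\|\sum A_a^*A_a\|_{\rm op},\|\sum A_aA_a^*\|_{\rm op}\}$ [18].

It therefore suffices to show that $v\lessapprox N$ for $A_a=\Lambda^b_{e_a}$, where $(e_a)$ is a real orthonormal basis of $\mathcal H$. For a unit vector $y$, Bessel's inequality gives
$$\sum_a\|A_ay\|^2\le2\sum_i\Big\|\sum_{\kappa\in b}\bar y_\kappa h_{i\kappa}\Big\|_2^2\le CN .$$
For a unit vector $x$, it gives $\sum_a\|x^*A_a\|^2\le2\sum_{\kappa\in b}\|\sum_ix_ih_{i\kappa}\|_2^2$.

In $\langle h_{i\kappa},h_{i'\kappa}\rangle$ the factors $t^{\mathrm i\nu_\kappa}$ cancel. What remains is a factor of size $O(1/|I|)$ times the integral of $e^{\mathrm it(U_i-U_{i'})}/t$ over an interval. This interval has length $O(1/\Delta)$, and $t\asymp\omega_I$ on it. A box has at most $C\ell^2\omega_I|I|$ columns, so
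$$\sum_{\kappa\in b}|\langle h_{i\kappa},h_{i'\kappa}\rangle|\le C\ell^2\min\{\Delta^{-1},|U_i-U_{i'}|^{-1}\}.$$
By (2), the sum of the right side over $i'$ is at most $CN\ell^3$. Schur's test completes the proof. ∎

Let $u_j=2^{-j}C_0\sqrt N$, for $j$ from $0$ to the first index with $u_j\le1$. Take $u_j$-nets $\mathcal N_j$ from Lemma 3.4, with $\mathcal N_0=\{0\}$. A *link* of level $j\ge1$ is an element $e\in\mathcal N_j-\mathcal N_{j-1}$ with $[e]\le3u_j$.

For a link $e$, a box $b$ and $\tau\in\{1,2,4,\dots\}$, consider the singular values of $\Lambda_e^b$ in $(\tau,2\tau]$. Let $P^b_{e,\tau}$ and $Q^b_{e,\tau}$ be the projections onto the corresponding left and right singular spaces. Only $O(\log N)$ values of $\tau$ give nonzero projections. Define
$$\|A\|_\star=\max_{e,\tau}\ \tau\sum_b\|P^b_{e,\tau}A^bQ^b_{e,\tau}\|_{\rm op}.$$
This seminorm depends only on known quantities.

**Lemma 3.5.** *With overwhelming probability, $\|\xi-\Phi\|_\star\lessapprox\sqrt{N|\mathcal B|}$.*

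*Proof.* Fix $\tau$ and a link $e$ of level $j$, and let $p_b$ be the rank of $P^b_{e,\tau}$. Then
$$\sum_bp_b\le C\min\{N/\tau^2,\,T\ell^2\}.$$
Consider matrices $G$ with $G^b=\tau x_by_b^*$, where $x_b$ and $y_b$ range over $1/4$-nets of the unit balls of the two singular spaces. There are at most $\exp(C\sum p_b)$ such matrices. The term of $\|\xi-\Phi\|_\star$ indexed by $(e,\tau)$ is at most $2\max_G|\langle\xi-\Phi,G\rangle|$.

Only boxes with $p_b>0$ contribute to $G$, so
$$\|G\|_{\rm HS}^2\le\min\{|\mathcal B|\tau^2,\,9u_j^2\}. \tag{5}$$
Also $\tau x_b=\Lambda_e^bz_b$ for some $\|z_b\|\le1$. Thus each row of $G$ has norm at most that of the same row of $\Lambda_e$, which is $O(1)$.

The variable $\langle\xi,G\rangle$ is a sum over $i$ of independent terms bounded by $C\sqrt T$. The $i$th term is the Fourier transform, at $R_i$, of a function with $L_2$ norm at most $C\|G_{i\cdot}\|$. Since $R_i$ has a bounded density, Plancherel's theorem bounds the total variance by $C\|G\|_{\rm HS}^2$. Bernstein's inequality now gives
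$$|\langle\xi-\Phi,G\rangle|\le C\big(\|G\|_{\rm HS}\sqrt x+\sqrt T\,x\big)$$
except with probability $4e^{-x}$.

Take $x=\ell+\log(|\mathcal N_j||\mathcal N_{j-1}|)+C\sum p_b$, which permits a union bound over $G,e,\tau$ and $j$. Use the second bound in (5) with the first two terms of $x$, and the first bound with the last term. This gives $\|G\|_{\rm HS}^2x\lessapprox N|\mathcal B|$. Finally, $\sqrt T\,x\lessapprox T^{3/2}\le\sqrt N$. ∎

*Proof of Theorem 3.2.* Consider the compact set of matrices $A$ with $\|A\|_{\rm HS}\le C\sqrt N$ and $\operatorname{rank}A^b\le q$ for all $b$. It contains $\Phi_0$. Let $\hat\Phi$ be a measurable minimizer of $\|\xi-A\|_\star$ over this set, and put $W=\hat\Phi-\Phi_0$. With overwhelming probability,
$$\|W\|_\star\le2\|\xi-\Phi_0\|_\star\lessapprox\sqrt{N|\mathcal B|}.$$
Each $W^b$ has rank at most $2q$, and $\|W\|_{\rm HS}\le C\sqrt N$.

For a link $e$, split each $\Lambda_e^b$ according to its singular values. By the duality of the operator and nuclear norms, the singular values in $(\tau,2\tau]$ contribute at most $4q\|W\|_\star$ to $|\langle W,\Lambda_e\rangle|$. Those in $[0,1]$ contribute at most $\sqrt{2q|\mathcal B|}\,\|W\|_{\rm HS}$. Hence $|\langle W,\Lambda_e\rangle|\lessapprox\sqrt{N|\mathcal B|}$.

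Every $g$ in the unit ball of $\mathcal H$ is a sum of $O(\log N)$ links and a remainder $g'$ with $[g']\le1$. The remainder contributes at most $\sqrt{2q}\,\|W\|_{\rm HS}$. Therefore
$$\sup_{g\in\mathcal H,\ \|g\|_2\le1}|\langle W,\Lambda_g\rangle|\lessapprox\sqrt{N|\mathcal B|}.$$
Define $\hat F\in\mathcal H$ by $\langle\hat F,g\rangle=\langle\hat\Phi,\Lambda_g\rangle$ for all $g\in\mathcal H$. By (4) and Lemma 3.3, $\|\hat F-F\|_2^2\lessapprox N|\mathcal B|\lessapprox N(T\Delta)^2$ with overwhelming probability. On the exceptional event, $\|\hat F-F\|_2$ is bounded by a power of $N$. ∎

## 4. Design, Bandwidth Selection and Convergence of the MISE with respect to $N$ and $M$

The kernel estimator with the sinc kernel, applied to the first $N$ responses, has MISE $O(N^{-2s/(2s+1)})$. It remains to attain $N^{-1}+(\delta^2/N)^{s/(s+1)}$. We use the frequency cutoff, or inverse bandwidth,
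$$T=\min\{N^{1/(2s)},(N/\delta^2)^{1/(2s+2)}\}.$$
Since $s>3/2$, the ratio $T^3/N$ is polynomially small.

Set
$$N_0=\lfloor N/\ell^2\rfloor,\qquad L_j=2^jN_0,\qquad \delta_j=L_j^{-\beta/(2\beta+d)}.$$
Let $j_*$ be the first $j\ge0$ for which $\delta_j\le1/T$ or $4L_j>L$. Then $j_*=O(\log N)$ and $2L_{j_*}\le L$. Moreover,
$$\delta_j\ge1/(2T)\quad(1\le j\le j_*),\qquad 1+T\delta_{j_*}\le C(1+T\delta). \tag{6}$$

**The design.** For each level $j=0,\dots,j_*$, proceed as follows.

1. Divide $[0,1]^d$ into cubes of side $1/\lceil L_j^{1/(2\beta+d)}\rceil$. Select each cube independently with probability $2^{-j}$.
2. Measure each unit $i\le L_j$ whose covariate lies in a selected cube. Call this set of units $\mathcal I_j$.
3. For each selected cube $Q$, measure the units $L_j<i\le2L_j$ with covariates in the concentric cube $3Q$. From these units, fit polynomials of degree less than $\beta$ to $Y$ and to $Y^2$ by least squares.
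4. On $Q$, let $\hat m_j$ be the first fit, clipped to $[-B,B]$. Let $\hat\sigma_j^2$ be the second fit minus $\hat m_j^2$, clipped to $[B^{-2},B^2]$.

Thus level $j$ imitates a study with $L_j$ complete cases on a random fraction $2^{-j}$ of the cubes. Different levels may share units.

**Lemma 4.1.** *With overwhelming probability, at most $N$ units are measured in total, and the following statements hold at each level $j$.*

*(i) Every interval of length $1/T$ contains at most $N/T$ of the values $m(X_i)$, $i\in\mathcal I_j$.*

*(ii) For $i\in\mathcal I_j$, both $|\hat m_j(X_i)-m(X_i)|$ and $|\hat\sigma_j(X_i)-\sigma(X_i)|$ are at most $\ell\delta_j$.*

The proof is in Appendix A. If the budget would be exceeded, we measure nothing and return the estimate zero.

*Proof of the upper bound in Theorem 3.1.* Put $T_{-1}=0$, $T_j=1/\delta_j$ for $0\le j<j_*$, and $T_{j_*}=T$. At level $j$, condition on the covariates, the selected cubes and the errors of the units $i>L_j$. On the event where (i) and (ii) hold and $|\mathcal I_j|\le N$, condition (2) is satisfied with
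$$U_i=\hat m_j(X_i),\qquad V_i=\hat\sigma_j(X_i),\qquad \Delta=\max(\ell\delta_j,1/T_j).$$
Theorem 3.2 and (6) give an estimator $\hat F_j$ of
$$F_j(t)=\sum_{i\in\mathcal I_j}e^{\mathrm itm(X_i)}\phi_\varepsilon(t\sigma(X_i))$$
whose expected integrated square error on $[-T_j,T_j]$ is $\lessapprox N(1+T\delta)^2$.

We next compare $F_j/N_0$ with its expectation $\phi_Y$ on the band $T_{j-1}<|t|\le T_j$. Its conditional expectation given the covariates is an average of $L_j$ independent terms, with integrated variance at most $C/L_j$. For $j=0$ there is no further randomness.

For $j\ge1$, assumption (D) bounds the squared $L_2$ norm of each summand on the band by $C\delta_j^2$. Let $n_Q$ count the units $i\le L_j$ in the cube $Q$. By (A), $\sum_QEn_Q^2\le CL_j\delta_j^{-2}$. The selection of cubes therefore adds an integrated variance of at most
$$C\,2^{-j}N_0^{-2}\delta_j^2\sum_QEn_Q^2\le C/N_0 .$$

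Let $\hat\phi$ equal $\hat F_j/N_0$ on the $j$th band, projected pointwise onto the unit disc, and zero for $|t|>T$. Let $\hat f_Y$ be the real part of its inverse Fourier transform. The exceptional events contribute a negligible amount. By Plancherel's theorem and (E),
$$E\|\hat f_Y-f_Y\|_2^2\lessapprox\frac{(1+T\delta)^2}{N}+T^{-2s}\le C\Big\{\frac1N+\Big(\frac{\delta^2}N\Big)^{s/(s+1)}\Big\}.\qquad∎$$

**Remark 4.2.** If $\sigma$ is known to be constant, absorb it into $\varepsilon$ and take $V_i=1$ and $S_i=0$. The proof of Lemma 3.3 then needs no expansion in $S$ and no restriction on $T\Delta^2$, and each window can serve as one box. Thus $|\mathcal B|\lessapprox T\Delta$. With $T=\min\{N^{1/(2s)},(N/\delta)^{1/(2s+1)}\}$, the MISE is $\lessapprox N^{-1}+(\delta/N)^{2s/(2s+1)}$. This is polynomially smaller than $r(N,L)$ whenever $Nr(N,L)$ is polynomially large.

## 5. Lower Bound for All Sequential Designs

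First take $X$ uniform, $\sigma=1$ and $\varepsilon$ normal, with $m(x)=x_1$ or $m(x)=x_1+N^{-1/2}$. Under any design, the Kullback–Leibler divergence between the two experiments is at most $1/2$. The response densities are at $L_2$ distance at least $cN^{-1/2}$. The two-point method [19] gives $\mathcal R_0(N,L)\ge c/N$.

For the other term, set
$$\delta_*=\min\{\delta,N^{-1/(4s+2)}\},\qquad T=(N/\delta_*^2)^{1/(2s+2)}.$$
Then $r(N,L)=N^{-1}+T^{-2s}$, $NT^{-2s}=(T\delta_*)^2$ and $T\delta_*^2\le1$. In this section and Appendix B, define
$$\tau=\delta_*\ell^{-\beta-3},\qquad\Omega=\ell^2/\tau,\qquad K=\lfloor T/(10\Omega)\rfloor,\qquad\gamma=T^{-s}\ell^{-\beta-6},\qquad\lambda=K\gamma .$$
If $K\le\ell^6$, then $r(N,L)\lessapprox1/N$ and we are done. Otherwise $\delta\ge1/T\ge N^{-1/(2s)}$, which forces $\beta<d$ and $L\le N^C$. With $n=\lceil C\delta^{-2}\rceil$, we then have
$$N\gamma^2\asymp K^2/\ell^2,\qquad K^2\le T,\qquad K\sqrt n\le T,\qquad \ell^3\tau\sqrt n\le1,\qquad \ell\sqrt n\,\lambda^2\le\gamma. \tag{7}$$
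The last inequality follows from $\sqrt n\,K^2\gamma\le T^{3/2-s}$. We shall place $K^2$ independent signs in the response density.

**The covariates.** Start with $[0,1]$. At stage $j\ge1$, replace each interval by its two end subintervals of length $2^{-j}(j+2)/(2j+2)$. Products of these intervals give $2^{jd}$ cubes, separated by at least $2^{-j}/(j(j+1))$. Stop at a stage $j_0$ with $2^{-j_0\beta}\asymp\delta$, and call the resulting cubes *cells*. Their number is
$$J=2^{j_0d}\asymp L\delta^2\ge N/T^2,$$
so $J/T$ is polynomially large.

Let $X$ be uniform on the union of the cells. Its density is between $1$ and $2^d$ there, and each stage-$j$ cube has probability $2^{-jd}$. Thus (A) holds. With overwhelming probability, each cell contains at most $n$ of the $L$ units.

At stage $j$, choose smooth bumps $0\le\chi_Q\le1$ with disjoint supports, equal to one on their cubes. They can be chosen so that $\sum_Qz_Q\chi_Q$ has $\beta$-Hölder norm at most $C(2^jj^2)^\beta\max|z_Q|$. Number the children of each cube by $\iota(Q)\in\{0,\dots,2^d-1\}$. Following [15], put
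$$m_0=\sum_{j=1}^{j_0}2^{-jd}\sum_{Q\text{ of stage }j}\iota(Q)\chi_Q .$$
Its Hölder norm is bounded because $\beta<d$. On each cell $Q$ it takes a constant value $u_Q$, and these values are $0,1/J,\dots,(J-1)/J$.

**The mean and scale.** Give each cell a parameter $\theta_Q=(a_Q,b_Q)$ with $|a_Q-1|\le\tau$ and $|b_Q-u_Q|\le\tau$. Let $\pi_Q$ be the increasing affine function of $x_1$ that maps $Q$ onto $[0,1]$. Set
$$m=m_0+\sum_{\text{cells }Q}\chi_Q\Big(\frac{b_Q}{a_Q}-u_Q+\frac{\pi_Q}T\Big),\qquad \sigma=1+\sum_{\text{cells }Q}\chi_Q\Big(\frac1{a_Q}-1\Big).$$
Since $1/T\le\tau\le\delta\ell^{-\beta}$ and $j_0^2\le C\ell$, assumption (B) holds.

**The error and the priors.** Put $t_k=T+10k\Omega\in[T,2T]$ for $1\le k\le K$. Fix a smooth function $0\le\zeta\le1$, equal to one on $[-1,1]$ and supported in $[-2,2]$. For signs $\epsilon_k$ and $v_{kl}$, with $1\le k,l\le K$, define
$$\eta(x)=\frac{\lambda}{\ell\sqrt K}\sum_k\epsilon_k\cos(t_kx),\qquad h_v(a,b)=\frac1{\ell K}\sum_{k,l}v_{kl}\cos(t_kb-t_la),$$
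$$G_v(a,y)=\frac{\gamma}{2\ell^2\sqrt K}\sum_{k,l}\epsilon_kv_{kl}\cos\big(a(t_ky-t_l)\big)\,\zeta\Big(\frac{t_ky-t_l}{\Omega}\Big).$$
The function $G_v$ is the part of $h_v(a,b)\eta(ay-b)$ that varies slowly in $(a,b)$. It vanishes for $y\notin[1/4,3]$, and at each $y$ at most $K$ of its terms are nonzero.

Hoeffding's inequality on a polynomially fine grid shows that the $\epsilon_k$ can be fixed so that $\|\eta\|_\infty\le\lambda$. A finite grid suffices because $|\sum\epsilon_ke^{\mathrm it_kx}|$ is periodic. In the same way, at least half of the arrays $v$ satisfy
$$|h_v|\le1/2,\qquad|G_v|\le\gamma\qquad(0\le a\le2,\ |b|\le2,\ y\in\mathbb R).$$
A Hamming ball of radius $K^2/4$ contains at most a fraction $e^{-K^2/8}$ of all arrays. We can therefore select a set $\mathcal V$ of at least $e^{cK^2}$ such arrays, at mutual Hamming distance at least $K^2/4$.

Give $\varepsilon$ the density $f=\varphi(1+\eta)/Z$, where $Z$ normalizes it. It is even, and both $Z-1$ and $E\varepsilon^2-1$ are negligible. Rescaling $\varepsilon$ and $\sigma$ by reciprocal constants makes the variance exactly one without changing the data. Bernstein's inequality for band-limited functions gives $\|\eta'\|_\infty\le2T\lambda=o(1)$, so (D) holds.

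Let $w\le1$ be an even density on $[-1,1]$ with $\|w^{(j)}\|_\infty\le(C\ell)^j$ for $j\le\ell$. A convolution of uniform densities will do. Put
$$w_\tau(x)=\tau^{-1}w(x/\tau),\qquad w_Q(a,b)=w_\tau(a-1)w_\tau(b-u_Q).$$
Under the prior indexed by $v\in\mathcal V$, the $\theta_Q$ are independent, with densities proportional to $w_Q(1+h_v)$. For a given design, let $\mathbb P_v$ be the resulting law of all observations. Let $\mathbb P_0$ be the law obtained when $h_v$ and $\eta$ are replaced by zero.

**Lemma 5.1.** *There are functions $\bar f_v$, $v\in\mathcal V$, at mutual $L_2$ distance at least $c\gamma\ell^{-3}$, with the following property. Under the prior $v$, with probability $1-o(1)$ uniformly in $v$, the model satisfies (A)–(E) and $\|f_Y-\bar f_v\|_2\le\gamma\ell^{-4}$.*

**Lemma 5.2.** *For every design and every $v\in\mathcal V$, $\mathrm{KL}(\mathbb P_v,\mathbb P_0)\le CN\gamma^2$.*

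Both lemmas are proved in Appendix B. The constants in the construction do not depend on $B$.

*Proof of the lower bound in Theorem 3.1.* All the priors have the same covariate law, so revealing it gives no information about $v$. Draw $v$ uniformly from $\mathcal V$, and decode it by choosing the $\bar f_v$ nearest to $\hat f_Y$. By Lemma 5.2 and (7), the mutual information between $v$ and the data is $o(K^2)$. Fano's inequality [19] shows that the decoder fails with probability $1-o(1)$.

By Lemma 5.1, with probability $1-o(1)$ the model is in the class and $\|\hat f_Y-f_Y\|_2\ge c\gamma\ell^{-3}$. Hence $\mathcal R_0(N,L)\ge c\gamma^2\ell^{-6}$, and so $T^{-2s}\lessapprox\mathcal R_0(N,L)$. ∎

## 6. Concluding remarks

Under (A)–(E) with $s>3/2$, the dimension affects the minimax exponent only through the accuracy $\delta$ with which the mean and scale can be learned locally. With fixed complete cases, that accuracy is determined by $N$. When the responses can be chosen, it is determined by $N+M$, although only $N$ responses are measured.

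Several questions remain. We have not identified the logarithmic factors or the rate for $s\le3/2$. The estimator solves a nonconvex problem and does not adapt to unknown smoothness. The upper bound applies in particular to a linear mean with a nonparametric scale, but the lower bound perturbs both functions, so the exact rate in that submodel remains open.

## Appendix A

*Proof of Lemma 3.3.* With $x=\log\omega$,
$$\Phi_{i\kappa}=|I|^{-1/2}E\int\chi_I(x)e^{x/2}\exp(\mathrm iR_ie^x)\,e^{-\mathrm i\nu_\kappa x}dx .$$
The function $e^{z/2}\exp(\mathrm iR_ie^z)$ is bounded by $C\sqrt{\omega_I}$ on discs of radius $c/(\omega_I(1+|R_i|))$ centered in $I$. Apply Cauchy's estimates and integrate by parts $\ell$ times. Since $1/|I|\le C\omega_I$ and $E(1+|R_i|)^\ell\le(C\ell)^{\ell/2}$, we obtain
$$|\Phi_{i\kappa}|\le C\sqrt{\omega_I}\,\big(C\ell^{3/2}\omega_I/|\nu_\kappa|\big)^\ell .$$
The sum of the squares over $i$, $I$ and $|\nu_\kappa|>\ell^2\omega_I$ is negligible.

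Now fix a box $b$ in the window $I$, and let $\nu_b$ be one of its frequencies. Insert $\phi_{R_i}(\omega)=e^{\mathrm i\omega D_i}\phi_\varepsilon(e^{S_i}\omega)$ and translate $x$ by $S_i$. This gives
$$\Phi_{i\kappa}=e^{\mathrm i\omega_ID_i+\mathrm i\nu_bS_i}\,|I|^{-1/2}\int H_{x,\kappa}(D_i,S_i)\,e^{x/2}\phi_\varepsilon(e^x)e^{-\mathrm i\nu_\kappa x}dx,$$
where
$$H_{x,\kappa}(D,S)=\chi_I(x-S)\exp\big\{-S/2+\mathrm i(e^{x-S}-\omega_I)D+\mathrm i(\nu_\kappa-\nu_b)S\big\}.$$
Only points $x$ within $B\Delta$ of $I$ contribute. For such $x$ and complex $D,S$ of modulus at most $2B\Delta$, (3) gives $|e^{x-S}-\omega_I|\le C/\Delta$. The exponential factor is therefore holomorphic and bounded there. Hence all partial derivatives of $H_{x,\kappa}$ of order $\ell$ are at most $(C\ell/\Delta)^\ell$ on the real square $[-B\Delta,B\Delta]^2$.

Divide this square into $O(1)$ squares of side at most $c\Delta$. On each, replace $H_{x,\kappa}$ by its Taylor polynomial of degree $\ell-1$. For small $c$ the error is at most $e^{-\ell}$. As a function of $i$, each column of the resulting matrix is a linear combination of the same $O(\ell^2)$ vectors. These are $e^{\mathrm i\omega_ID_i+\mathrm i\nu_bS_i}$ times a monomial in $(D_i,S_i)$ times the indicator of a small square. ∎

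*Proof of Lemma 4.1.* Fix a level $j$. By (A), if a cube $Q$ has positive probability, then $L_jP(X\in3Q)\asymp\delta_j^{-2}$. This quantity is polynomially large. With overwhelming probability, every $3Q$ thus contains at most $C\delta_j^{-2}$ of the first $2L_j$ units, and every $Q$ of positive probability has at least $c\delta_j^{-2}$ units available in step 3.

Level zero measures at most $2N_0$ units. At a level $j\ge1$, condition on the covariates. The number measured is bounded by a sum of independent terms, one for each cube. By (6) each term is at most $CT^2$, and their total mean is at most $CN_0$. Bernstein's inequality bounds the sum by $C(N_0+\ell T^2)\le CN_0$. The total over all levels is at most $N$.

For (i), it suffices to consider the $O(T)$ intervals of length $2/T$ with endpoints in $\mathbb Z/T$ that meet $[-B,B]$. By (C), with overwhelming probability each contains at most $CL_j/T$ of the values $m(X_i)$, $i\le L_j$. This settles $j=0$. For $j\ge1$, the same conditional argument bounds the selected count by $C(N_0/T+\ell T^2)\le N/T$.

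For (ii), rescale $3Q$ to the unit cube. By (A), the conditional covariate density is then bounded by a constant. By compactness, the Lebesgue measure of $\{|p|\le u\}$ tends to zero as $u\to0$, uniformly over polynomials $p$ of the given degree with unit coefficient vector. The population Gram matrix of the monomials therefore has smallest eigenvalue at least $c$. By Hoeffding's inequality, the same holds for the empirical Gram matrix with overwhelming probability.

The regression functions of $Y$ and $Y^2$ are $m$ and $m^2+\sigma^2$. Both are within $C\delta_j$ of polynomials on $3Q\cap[0,1]^d$, and both noises are conditionally centered and sub-exponential. Bernstein's inequality in the normal equations gives uniform errors at most $C\sqrt\ell\,\delta_j$, with overwhelming probability. The operations in step 4 change this bound by a constant factor. ∎

## Appendix B

For $\theta=(a,b)$, write $\varphi_\theta(y)=a\varphi(ay-b)$ and $f_\theta(y)=af(ay-b)$. After subtraction of the known quantity $\pi_Q(X)/T$, a response in the cell $Q$ has density $f_{\theta_Q}$. Let $\mathcal D_Q$ be the complex polydisc of radius $2\tau$ about $(1,u_Q)$.

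**Lemma B.1.** *If $q$ is holomorphic and bounded by one on $\mathcal D_Q$, then*
$$\int w_Q\,q\,h_v\,d\theta\qquad\text{and}\qquad\int w_Q\,q\,\big\{(1+h_v)\eta(ay-b)-G_v(a,y)\big\}\,d\theta$$
*are negligible, uniformly in $y\in\mathbb R$.*

*Proof.* By Cauchy's estimates and $\ell$ integrations by parts,
$$\Big|\int w_Q\,q\,e^{\mathrm i(z_1a+z_2b)}d\theta\Big|\le C\big(C\ell/(\tau\Omega)\big)^\ell$$
whenever $\max(|z_1|,|z_2|)\ge\Omega$. The right side is negligible. Every term of $h_v$ and of $\eta(ay-b)$ has frequency at least $\Omega$ in $b$. In their product, the only terms with a smaller frequency in $b$ are
$$\frac{\gamma}{2\ell^2\sqrt K}\,\epsilon_kv_{kl}\cos\big(a(t_ky-t_l)\big).$$
Subtracting $G_v$ cancels such a term unless $|t_ky-t_l|>\Omega$, in which case its frequency in $a$ exceeds $\Omega$. ∎

*Proof of Lemma 5.1.* The density $f_Y$ is the convolution of $J^{-1}\sum_Qf_{\theta_Q}$ with the uniform density on $[0,1/T]$. Let $\bar f_v$ be its prior mean, and let $p_v$ be the prior mean before this convolution. Define $\bar f_0$ and $p_0$ in the same way under the reference model.

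On $\mathcal D_Q$ we have $|\varphi_\theta(y)|\le Ce^{-y^2/4}$. By Lemma B.1, the normalizing constants of the priors differ negligibly from one. Up to a negligible $L_2$ error, the same lemma gives
$$p_v(y)-p_0(y)=\int w_\tau(a-1)\Psi(a,y)G_v(a,y)\,da,\qquad \Psi(a,y)=\frac1J\sum_Q\int w_\tau(b-u_Q)\varphi_\theta(y)\,db .$$
For $y\in[1/4,3]$, the function $\Psi$ is bounded above and below and is Lipschitz in $a$. Thus $\|p_v-p_0\|_2\le C\gamma$, and replacing $\Psi(a,y)$ by $\Psi(1,y)$ costs $O(\tau\gamma)$ in $L_2$.

The Fourier transform of $w$ satisfies $|\hat w(z)|\le C(C\ell/|z|)^\ell$. Up to a negligible $L_2$ error, therefore,
$$\int w_\tau(a-1)G_v(a,\cdot)\,da=\frac{\gamma}{2\ell^2\sqrt K}\sum_{k,l}\epsilon_kv_{kl}e_{kl},\qquad e_{kl}(y)=\cos(t_ky-t_l)\,\hat w\big(\tau(t_ky-t_l)\big).$$
Here $\|e_{kl}\|_2^2\asymp(T\tau)^{-1}\asymp(K\ell^2)^{-1}$. The spectrum of $e_{kl}$ lies in $\pm t_k[1-\tau,1+\tau]$. Since $T\tau\le\Omega$, functions with different $k$ are orthogonal. For the same $k$ and different $l$, the inner product is negligible by the decay of $\hat w$. The Hamming separation in $\mathcal V$ now gives
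$$\|p_v-p_{v'}\|_2\ge c\gamma\ell^{-3}.$$

For $|t|>3T$, the characteristic functions of all the $f_\theta$ and $\varphi_\theta$ are at most $Ne^{-ct^2}$ in modulus. For $|t|\le3T$, the characteristic function of the uniform law on $[0,1/T]$ has modulus at least $1/2$. The separation therefore passes to the $\bar f_v$.

Next, $\|f_{\theta_Q}-\varphi_{(1,u_Q)}\|_2\le C(\tau+\lambda)$. Independence of the cells, (7) and $K>\ell^6$ give
$$E\|f_Y-\bar f_v\|_2^2\le\frac{C(\tau^2+\lambda^2)}J\le\frac CN+\frac{C\gamma^2T^3}N\le C\gamma^2\ell^{-10}.$$
Markov's inequality yields $\|f_Y-\bar f_v\|_2\le\gamma\ell^{-4}$ with probability $1-o(1)$. On this event, $f_Y-\bar f_0$ has $L_2$ norm $O(\gamma)$ and a negligible Sobolev tail beyond frequency $3T$. Since $T^s\gamma\le1$ and $\bar f_0$ is a mixture of normal densities with variances near one, (E) holds.

Finally, $b_Q/a_Q$ has a density at most $C/\tau$, supported within $3\tau$ of $u_Q$. An interval of length $2/T$ thus contains on average $O(J/T)$ of these independent variables. By Bernstein's inequality, with overwhelming probability every interval of length $1/T$ contains $O(J/T)$ of them. The density of $m(X)$ at any point is $T/J$ times such a count, so (C) holds. The other assumptions were checked in Section 5. ∎

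*Proof of Lemma 5.2.* We may generate the experiment by giving each cell a sequence $y_1,y_2,\dots$, i.i.d. with density $f_{\theta_Q}$ given $\theta_Q$. The $i$th unit measured in the cell receives $y_i+\pi_Q(X)/T$. For fixed $v$, the cells are independent. The conditional law of the next response is therefore the predictive law given the earlier responses in its cell. By the chain rule, it suffices to bound the divergence between the predictive laws under $\mathbb P_v$ and $\mathbb P_0$.

Fix a cell and write $z_i=y_i-u_Q$ and $\eta_i=\eta(ay_i-b)$. Call a history $y_1,\dots,y_j$, with $j<n$, *typical* if, uniformly on the support of $w_Q$,
$$\Big|\sum z_i\Big|+\Big|\sum(z_i^2-1)\Big|\le\ell\sqrt n,\qquad\Big|\sum\eta_i\Big|\le\ell\sqrt n\,\lambda,\qquad\Big|\sum G_v(a,y_i)\Big|\le\ell\sqrt n\,\gamma. \tag{8}$$

We first check the means of the summands given $\theta_Q$. Those in the first two sums are $O(\tau)$. The mean of $\eta_i$ is negligible under $\varphi_{\theta_Q}$, and hence is $O(\lambda^2)$ under $f_{\theta_Q}$. Two integrations by parts in $y$ bound the mean of $G_v$ under $\varphi_{\theta_Q}$ by $C\gamma K^{5/2}/T^2$, and passing to $f_{\theta_Q}$ adds $O(\gamma\lambda)$. By (7), the means of the sums are $O(\sqrt n)$, $O(\sqrt n\lambda)$ and $O(\sqrt n\gamma)$, respectively. The inequalities of Bernstein and Hoeffding, on a polynomially fine grid, then show that with overwhelming probability all histories of length less than $n$, in all cells, are typical.

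Fix a typical history, and let $w_Qq_j$ be the posterior density of $\theta_Q$ under $\mathbb P_0$. With $e=au_Q-b$, the function $\log q_j$ equals, up to an additive constant,
$$j\log a-\tfrac12(a^2-1)\sum z_i^2-ae\sum z_i-\tfrac12je^2 .$$
On $\mathcal D_Q$ this is $O(\tau\ell\sqrt n+n\tau^2)=o(1)$. Thus $q_j$ is holomorphic and bounded there. For a new observation $y$ with $|y|\le\ell$, we also have $q_{j+1}-q_j=O(\tau\ell^2)$ on $\mathcal D_Q$.

Put $H_j=(1+h_v)\prod_{i\le j}(1+\eta_i)$ and $\mathcal L_j=\int w_Qq_jH_j\,d\theta$. By (7), $\ell\sqrt n\lambda\le1/K=o(1)$. Hence (8) gives
$$H_j=(1+h_v)\Big(1+\sum\eta_i\Big)+O(\ell^2n\lambda^2),\qquad\tfrac13\le H_j\le2 .$$
The ratio of the two predictive densities is $\mathcal L_{j+1}/(Z\mathcal L_j)$, and
$$\mathcal L_{j+1}-\mathcal L_j=\int w_Q(q_{j+1}-q_j)H_j\,d\theta+\int w_Qq_{j+1}H_j\,\eta(ay-b)\,d\theta .$$
Suppose that $|y|\le\ell$. Since $\int w_Q(q_{j+1}-q_j)=0$, Lemma B.1 and (8) bound the first integral by
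$$C\tau\ell^2\big(\ell\sqrt n\,\gamma+\ell^2n\lambda^2\big)\le C\gamma .$$
They bound the second by $C(\gamma+\ell\sqrt n\,\lambda^2)\le C\gamma$. The predictive ratio is therefore $1+O(\gamma)$ for $|y|\le\ell$.

For every $y$ the ratio is bounded, because $H_{j+1}\le3$. The reference predictive law gives negligible mass to $|y|>\ell$. Thus the $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is $O(\gamma^2)$ after a typical history.

After any other history, joint convexity bounds the divergence by $\sup_{\theta,\theta'}\mathrm{KL}(f_\theta,\varphi_{\theta'})\le C$, where the supremum is over the support of $w_Q$. Such a history is reached only if (8) fails somewhere or some cell contains more than $n$ units, and both events have negligible probability. Summing over at most $N$ measurements proves the lemma. ∎
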